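# Federated Averaging Can Simulate Arbitrary Dynamics: Head Geometry in Federated Regression without a Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

When local objectives have many minimizers, the long-run behavior of federated averaging depends on which ones local training finds. For regression in the unconstrained feature model (UFM), a closest-head selection rule is known to drive the Gram matrix of the shared head to a Bures–Wasserstein barycenter, and experiments suggest that ordinary gradient training behaves similarly. We analyze ordinary training itself and show that it is dynamically universal. Given any differential equation on correlation matrices, we construct client data for which a block of the shared Gram matrix, started from a wide Gaussian initialization, follows that equation to any prescribed accuracy throughout training. Its limit set can approximate any compact connected set, no surrogate objective describes it in general, and predicting it is PSPACE-hard. Long local training is not needed for universality: on rank-one matrix factorization, it holds for any fixed number $E\ge2$ of local steps and every sufficiently small learning rate. Finally, we explain the reported agreement with the barycenter. When clients differ by a small amount $\delta$ from a fixed nondegenerate problem, the Gram matrix converges, and its limit is within $O(\delta^3)$ of the barycenter.

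## 1 Introduction

Federated averaging (FedAvg) alternates local gradient training with an average of the trained parameters (McMahan et al., 2017). On heterogeneous data, it generally does not minimize the pooled loss. Much work has therefore asked what it does instead. For quadratic losses, it minimizes a surrogate objective (Charles and Konečný, 2021). For strongly convex losses, it converges to a biased point (Pathak and Wainwright, 2020; Mangold et al., 2025). For overparameterized linear regression, it can recover the centralized solution (Zhu et al., 2026).

Models that learn features are harder to analyze, because symmetry gives each client a continuum of minimizers. Ma and Obuchi (2026) isolated this difficulty in the UFM for regression with private backbones and a shared head. They required each client to return the optimal head nearest to the broadcast, and proved that the shared Gram matrix then converges to the Bures–Wasserstein (BW) barycenter of the clients' optimal Gram matrices. In their experiments, training without this rule also ended near the barycenter. This suggests that the actual algorithm might always converge, to a limit with a similar description.

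We show that no such general description exists. In the same model, ordinary training can make a block of the shared Gram matrix follow an arbitrary differential equation. The behavior arises from random initialization and lasts for all rounds, although every client ends every round next to a global minimizer of its loss. It occurs because the client means create one-way interactions between rows of the head, with strengths that can be chosen freely. The construction has polynomial size when it simulates a space-bounded computation, so predicting the angle between two rows of the head is PSPACE-hard.

A second construction covers the opposite regime, with all parameters shared and only a few local steps. On rank-one matrix factorization, two local steps already allow FedAvg to follow any sign-symmetric flow along a sphere of global minimizers. Decreasing the learning rate only slows this motion.

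We also identify when the barycenter prediction is valid. Near a fixed homogeneous problem, ordinary training acts to first order as a damped version of the selection rule, and its limit matches the barycenter up to a third-order error.

## 2 Related work

**Limits of federated averaging.** The closest negative result is due to Charles and Rush (2022). They showed that the FedAvg update need not be a gradient field, gave a planar example with periodic behavior built from truncated quadratics, and raised the question of which dynamics are possible. Our results concern standard regression losses and allow arbitrary dynamics. Gu et al. (2023) derived a slow drift along minimizers for local SGD with identically distributed data. The drift in Theorem 3 is deterministic and comes from heterogeneity.

**Unconstrained features and matrix barycenters.** The UFM was introduced for classification (Mixon et al., 2022; Fang et al., 2021), and its regression optima were found by Andriopoulos et al. (2024). Under the selection rule, head averaging is the barycenter iteration of Álvarez-Esteban et al. (2016), whose variants have dimension-free rates (Altschuler et al., 2021; Afham, 2026). Ma and Obuchi (2026) also proved local convergence for short local runs in which features and bias are minimized out before each step. Neither analysis covers joint training of the head and retained features.

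**Universality and hardness of learning dynamics.** Our question follows Smale (1976) on competing species and Andrade et al. (2021) on learning in games. Chatziafratis et al. (2019) proved PSPACE-hardness for online gradient descent with an adversarial data order. Here all updates are full-batch and all clients take part in every round. We borrow several standard devices: phase reduction (Kuramoto, 1984), fast auxiliary variables (Tikhonov, 1952), hidden units for approximating flows (Funahashi and Nakamura, 1993), and two clocked registers (Branicky, 1995). The reduced system in our first construction is a nonreciprocal alignment model of the kind studied by Fruchart et al. (2021).

## 3 Formulation

**The federated UFM.** Each of $M$ clients has $N$ targets $Y_m\in\mathbb R^{C\times N}$, with mean $\mu_m$ and covariance $\Sigma_m$. For a head $W\in\mathbb R^{C\times P}$, a bias $b\in\mathbb R^C$ and private features $H_m\in\mathbb R^{P\times N}$, its loss is

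$$
\mathcal L_m=\frac1{2N}\|WH_m+b\mathbf 1^\top-Y_m\|^2+\frac{\lambda_H}{2N}\|H_m\|^2+\frac{\lambda_W}2\|W\|^2, \tag{1}
$$

where $\lambda_H,\lambda_W>0$. Norms are Euclidean or Frobenius unless stated otherwise. An instance is *fully active* if $P\ge C$ and $\Sigma_m\succ\lambda_H\lambda_WI$ for all $m$.

**The barycenter prediction.** We use the following facts from Ma and Obuchi (2026, Sections 4.1–4.3). In a fully active instance, the optimal heads of client $m$ are the factors of

$$
G_m=\sqrt{\lambda_H/\lambda_W}\,\Sigma_m^{1/2}-\lambda_HI .
$$

If $G=WW^\top\succ0$, the optimal head nearest to $W$ is $\Pi_m(W)=T_m(G)W$, where $T_m(G)\succ0$ solves $TGT=G_m$. The BW barycenter $G_\star$ is the unique positive-definite solution of $\bar T(G):=M^{-1}\sum_mT_m(G)=I$. For commuting $G_m$, it equals $(M^{-1}\sum_mG_m^{1/2})^2$.

**Ordinary training.** In round $t$, client $m$ starts from the broadcast $(W_t,b_t)$ and its stored features. It runs the gradient flow

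$$
\dot W=-\eta_W\nabla_W\mathcal L_m,\qquad \dot b=-\eta_b\nabla_b\mathcal L_m,\qquad \dot H_m=-\eta_H\nabla_{H_m}\mathcal L_m
$$

for time $\tau\in(0,\infty]$, with fixed positive rates. The case $\tau=\infty$ is well defined by Łojasiewicz's theorem, since (1) is analytic and coercive. The client keeps its features, and the server averages the heads and biases. We write $G_t=W_tW_t^\top$.

Unless stated otherwise, $b_0=0$ and the entries of $W_0$ and all $H_m$ are independent $\mathcal N(0,1/P)$. *With high probability* means with probability tending to one as $P\to\infty$ for fixed data.

**Following a vector field.** Let a vector field $V$ generate a flow $\varphi_s$ on a compact set $\mathcal X$. A sequence $(x_t)$ *$\varepsilon$-follows* $V$ if there is a time step $\Delta\in(0,\varepsilon]$ such that, for every $t$, some $y\in\mathcal X$ satisfies

$$
\|x_{t+k}-\varphi_{k\Delta}(y)\|\le\varepsilon\qquad\text{whenever }0\le k\Delta\le1/\varepsilon .
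$$

Thus every long window of the sequence, however late, is close to a trajectory of $V$. We write $\mathcal E_n$ for the $n\times n$ positive-semidefinite matrices with unit diagonal, and $\mathsf P_u=I-uu^\top$.

## 4 Theoretical analysis

### 4.1 The head that a client selects

After rescaling, we may take $\lambda_H=\lambda_W=1$ (Appendix A.1). Call client $m$ a *signal client* if $G_m$ is diagonal, with entry $g>0$ in position $m$ and a small value $\theta\ge0$ elsewhere. For $\theta=0$, its optimal heads are $\sqrt g\,e_mu^\top$ with $\|u\|=1$. The stored features remember $u$, and the following lemma describes how one round changes it.

**Lemma 1 (One-way response).** *There is an analytic function $c(g)$ on $(0,\infty)$, positive for small $g$, with the following property. Let the rescaled features of signal client $m$ be within $\zeta$ of the $\theta=0$ optimum with direction $u$. Let it receive a head $W$ with rows $w_j$ and a bias $b$, and put $d=\mu_m-b$. If $\|W\|,\|d\|,\zeta$ and $C\theta$ are small, then row $m$ of its head converges to $\sqrt g\,u^+$, where $\|u^+\|=1$ and*

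$$
u^+=u+c(g)\,d_m\sum_{j\ne m}d_j\,\mathsf P_uw_j+O\big(\|\mathsf P_uw_m\|+\|W\|\|d\|^3+\|W\|^2+\zeta+\theta\big). \tag{2}
$$

*The function $c$ depends only on the rescaled learning rates. The constants depend only on these rates and $g$.*

*Proof sketch.* The endpoint direction is smooth in the initial state, uniformly as $\theta\downarrow0$. Sign symmetries force the form (2). The coefficient $c$ is a positive contribution through the mean feature minus a contribution through the weak coordinates. An integral identity shows that the first dominates for small $g$. Appendix A gives the full proof. ∎

The influence of row $j$ on row $m$ is set by $\mu_m$, while the reverse influence is set by $\mu_j$. The two can therefore be chosen independently. Under the selection rule, the means have no effect on the Gram dynamics.

### 4.2 Arbitrary Gram dynamics

**Theorem 1 (Universality of ordinary training).** *Fix the regularization parameters and learning rates. Let $V$ be a Lipschitz vector field on $\mathcal E_n$ that vanishes near the singular matrices, and let $\varepsilon>0$. There are a fully active instance with $C\ge n$ and barycenter $G_\star=g_\star I$, and a time $\tau_0<\infty$, such that the following holds with high probability for every $\tau\in[\tau_0,\infty]$. The leading $n\times n$ blocks $X_t$ of $G_t/g_\star$ satisfy $\|X_1-I\|\le\varepsilon$, and $(X_t)_{t\ge1}$ $\varepsilon$-follows $V$.*

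*The client covariances can be taken diagonal and within $\varepsilon$ of one another, with $\|\mu_m\|\le\varepsilon$. For each finite $\tau\ge\tau_0$, the conclusions about $X_t$ persist under sufficiently small perturbations of the targets, and under gradient descent with sufficiently small steps.*

*Proof sketch.* We use $C$ signal clients and many clients with weak targets, so that the averaged head is small. By Lemma 1, a round is approximately an Euler step of

$$
\dot u_m=\mathsf P_{u_m}\sum_jJ_{mj}u_j, \tag{3}
$$

where the means encode an arbitrary matrix $J$. A strongly coupled vector in (3) tracks the normalization of its input. Differences of such normalizations multiply tangent vectors by inner products, and hence approximate any polynomial field on $\mathcal E_n$. All errors are controlled uniformly in time (Appendices B.1–B.3). ∎

The signal need not be weak: the construction allows $g$ in any prescribed open interval. For $n=3$, the field $V$ may contain a limit cycle or a rescaled Lorenz system.

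**Corollary 1 (Arbitrary limit sets and no surrogate objective).** *Let $n\ge3$, let $\mathcal A\subset\mathcal E_n$ be nonempty, compact and connected, and let $\varepsilon>0$.*

*(i) For some fully active instance and all sufficiently large $\tau$, with high probability the set of limit points of $(X_t)$ is within Hausdorff distance $\varepsilon$ of $\mathcal A$.*

*(ii) For some fully active instance and finite $\tau$, there is no continuous function of the parameters that never increases over a round and strictly decreases whenever the Gram matrix changes.*

### 4.3 Hardness of predicting the head geometry

**Theorem 2 (PSPACE-hardness).** *Take $\lambda_H=\lambda_W=\eta_W=\eta_b=1$, $\eta_H=N$ and $\tau=\infty$. The input is a fully active instance and an initialization with $G_0\succ0$, all given explicitly by rational numbers. Let $\chi_t$ be the cosine between the first two rows of $W_t$. It is PSPACE-hard to distinguish the case $|\chi_t|\le1/20$ for all $t$ from the case $\chi_t\ge1/10$ for all large $t$.*

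*Proof sketch.* A clock and two registers simulate a linear-space Turing machine, while tolerating a constant error in each coordinate. Each coordinate of this system depends on boundedly many others, so the construction of Theorem 1 has polynomial size (Appendix B.4). ∎

On the same instances, the selection rule gives $G_t=g_\star I$ for all $t\ge1$.

### 4.4 Universality with two local steps

We next remove the private features, the bias and the long local runs. Client $m$ has weight $p_m>0$, with $\sum_mp_m=1$, and the rank-one factorization loss

$$
f_m(w)=\tfrac14\|ww^\top-A_m\|^2,\qquad w\in\mathbb R^D .
$$

Each client takes $E$ gradient steps of size $\eta$ from $w_t$, and $w_{t+1}$ is the weighted average of the results. If $\sum_mp_mA_m=I$, the pooled loss is minimized exactly on the unit sphere. For $E=1$ and small $\eta$, the direction of $w_t$ never changes.

**Theorem 3 (Universality for every $E\ge2$).** *Let $E\ge2$ and $\varepsilon>0$. Let $V$ be a Lipschitz tangent field on $\mathbb S^{n-1}$, $n\ge2$, with $V(-x)=-V(x)$. There are $D\ge n$, finitely many weights $p_m$ and symmetric matrices $A_m$ with*

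$$
\|A_m-I\|\le\varepsilon,\qquad \sum_mp_mA_m=I,
$$

*a neighborhood $\mathcal U$ of $\mathbb S^{n-1}\times\{0\}$ in $\mathbb R^D$, and $\eta_0>0$, such that $(w_t)$ $\varepsilon$-follows $V$ for every $w_0\in\mathcal U$ and every $\eta\in(0,\eta_0]$.*

*Proof sketch.* We make the second and fourth moments of $A_m-I$ isotropic. The third moments then produce a cubic drift of order $\eta^4$. Its two coefficients differ for every $E\ge2$, which again permits one-way interactions (Appendix C). ∎

The condition on $V$ reflects the symmetry $w\mapsto-w$ of the losses. The data are chosen before the learning rate.

### 4.5 When the barycenter prediction holds

**Theorem 4 (Third-order agreement under weak heterogeneity).** *Fix $C,M,N$, the regularization parameters, the learning rates and $\Sigma\succ\lambda_H\lambda_WI$. There are $K,\delta_0>0$ such that the following holds for $\tau=\infty$. If $\|\mu_m\|\le\delta$ and $\|\Sigma_m-\Sigma\|\le\delta$ for all $m$, with $\delta\le\delta_0$, then with high probability $G_t$ converges geometrically to a deterministic matrix $G_\infty$, and*

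$$
\|G_\infty-G_\star\|\le K\delta^3 .
$$

*Proof sketch.* Identical clients align from a wide random initialization. Near alignment, a round moves each local head a fixed fraction of the way to $\Pi_m(W_t)$, up to a second-order error. That error is a rotation to leading order, so it affects the limiting Gram matrix only at third order (Appendix D). ∎

The gap between the barycenter and the centralized optimum is generally of order $\delta^2$. In this regime, the selection rule therefore captures the leading bias of ordinary training. Theorem 1 shows that $\delta_0$ cannot be uniform over all $\Sigma$ and problem sizes.

## 5 Discussion

**Limitations.** Theorems 1–3 are worst-case results and do not say how often complicated dynamics arise on natural data. Theorem 1 uses a shared bias and many clients near the activation threshold. Theorem 3 uses a degenerate pooled problem, and its motion takes order $\eta^{-4}$ rounds. We do not analyze nonlinear backbones or report experiments.

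**Perspectives.** It remains open whether ordinary training in the UFM always converges in Gram matrix when every client centers its targets. A dimension-free value of $\delta_0$ in Theorem 4 would also be useful.

**Conclusion.** Under weak heterogeneity, ordinary training nearly reproduces the BW barycenter. In general, FedAvg can follow arbitrary dynamics, with either long or short local training. A theory of its limit must therefore restrict the data or control how clients select their solutions.

## References

- A. Afham. Projected Riemannian gradient descent for the Bures–Wasserstein barycenter. arXiv:2609.03762, 2026.
- J. Altschuler, S. Chewi, P. Gerber and A. Stromme. Averaging on the Bures–Wasserstein manifold. *NeurIPS*, 2021.
- P. Álvarez-Esteban, E. del Barrio, J. Cuesta-Albertos and C. Matrán. A fixed-point approach to barycenters in Wasserstein space. *J. Math. Anal. Appl.*, 2016.
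- G. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
- G. Andriopoulos et al. The prevalence of neural collapse in neural multivariate regression. *NeurIPS*, 2024.
- M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.*, 1995.
- Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.
- Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.
- V. Chatziafratis, T. Roughgarden and J. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- K. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 1983.
- C. Fang, H. He, Q. Long and W. Su. Exploring deep neural networks via layer-peeled model. *PNAS*, 2021.
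- M. Fruchart, R. Hanai, P. Littlewood and V. Vitelli. Non-reciprocal phase transitions. *Nature*, 2021.
- K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 1993.
- X. Gu, K. Lyu, L. Huang and S. Arora. Why (and when) does local SGD generalize better than SGD? *ICLR*, 2023.
- Y. Kuramoto. *Chemical Oscillations, Waves, and Turbulence*. Springer, 1984.
- C. Ma and T. Obuchi. Understanding head geometry and dynamics in federated regression through a natural solution selection rule. arXiv:2609.39464, 2026.
- P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov and E. Moulines. Refined analysis of federated averaging and federated Richardson–Romberg. *AISTATS*, 2025.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- D. Mixon, H. Parshall and J. Pi. Neural collapse with unconstrained features. *Sampl. Theory Signal Process. Data Anal.*, 2022.
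- R. Pathak and M. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
- S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 1976.
- A. Tikhonov. Systems of differential equations containing small parameters in the derivatives. *Mat. Sbornik*, 1952.
- H. Zhu et al. Effectiveness of distributed gradient descent with local steps for overparameterized models. Preprint, 2026.

## Appendix contents

Appendix A proves Lemma 1. Appendix B proves Theorem 1, Corollary 1 and Theorem 2. Appendices C and D prove Theorems 3 and 4. Throughout, $s$ denotes continuous time, and $K$ denotes a constant that may change between lines.

## A One round of ordinary training

### A.1 Normalization and the weak coordinates

Divide $W$ by $\sqrt{\lambda_H}$, and divide $b$ and $Y$ by $\sqrt{\lambda_H\lambda_W}$. Choose an orthogonal matrix $O$, with first row $\mathbf 1^\top/\sqrt N$, such that the rescaled targets satisfy $YO^\top/\sqrt N=[\mu,\Sigma^{1/2},0]$. Put

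$$
Z=HO^\top/\sqrt{N\lambda_W}=[\bar h,\tilde Z],\qquad d=\mu-b .
$$

Up to a constant factor, the loss becomes

$$
\tfrac12\|d-W\bar h\|^2+\tfrac12\|[\Sigma^{1/2},0]-W\tilde Z\|^2+\tfrac12\|W\|^2+\tfrac12\|Z\|^2 .
$$

The rescaled rates are $\nu_W=\eta_W\lambda_W$, $\nu_H=\eta_H\lambda_H/N$ and $\nu_b=\eta_b$. Set

$$
\pi=\frac{\nu_H}{\nu_W+\nu_H},\qquad \bar\nu=\pi\nu_W=(1-\pi)\nu_H .
$$

The minimizers are $W=U$, $Z=[0,U^\top,0]$, $d=0$, where $UU^\top=\Sigma^{1/2}-I$.

The flow commutes with orthogonal maps of $\mathbb R^P$. The rows of $W$ and the columns of $Z$ stay in the span of their initial values. By the law of large numbers, the $C+MN$ initial vectors are, with high probability, arbitrarily close to an orthogonal family with fixed positive lengths. We call such a family an *orthogonal initialization*.

For a signal client, put its strong coordinate first. Write $w$ for the first row of $W$, $h$ for the first column of $\tilde Z$, and $W',Z'$ for the remaining rows and columns. With $I'=[I,0]$, define

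$$
v=h-w,\quad \rho=g-\langle w,h\rangle,\quad x=W'h,\quad y=Z'^\top w,
$$

$$
R=(1+\theta)I'-W'Z',\qquad f=d-W\bar h=(f^{(1)},f').
$$

The flow is

$$
\begin{aligned}
\dot w&=\nu_W(v+\rho h-Z'y+f^{(1)}\bar h),&\dot h&=\nu_H(-v+\rho w-W'^\top x),\\
\dot W'&=\nu_W(RZ'^\top-W'-xh^\top+f'\bar h^\top),&\dot Z'&=\nu_H(W'^\top R-Z'-wy^\top),\\
\dot{\bar h}&=\nu_H(W^\top f-\bar h),&\dot d&=-\nu_bf.
\end{aligned}\tag{4}
$$

A *background client* has $G_m=\theta I$. It obeys the same equations with $w,h,x,y$ absent. Since $I'$ has operator norm one, the right side of (4) and its derivatives are bounded on bounded sets, independently of $C,N,P$.

**Lemma 2 (Decay of the weak coordinates).** *Let $0\le\theta\le1/4$ and $q=\|W'\|^2+\|Z'\|^2$. For either type of client, $(\bar h,d)\to0$ exponentially and $\limsup_{s\to\infty}q\le KC\theta$, where $K$ depends only on the rates. Both statements are uniform over bounded sets of initial states and over $P$.*

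*Proof.* Trajectories are bounded because the loss decreases. The first claim follows from

$$
\tfrac12\tfrac{d}{ds}\big(\|\bar h\|^2/\nu_H+\|d\|^2/\nu_b\big)=-\|f\|^2-\|\bar h\|^2. \tag{5}
$$

For $\tilde q=\|W'\|^2/\nu_W+\|Z'\|^2/\nu_H$, equation (4) gives

$$
\tfrac12\dot{\tilde q}\le2\langle R,W'Z'\rangle-q+\langle f',W'\bar h\rangle .
$$

Let $\ell$ be the nuclear norm of $W'Z'$. Then $\ell\le q/2$ and $\|W'Z'\|^2\ge\ell^2/C$, so

$$
2\langle R,W'Z'\rangle-q\le\theta q+2\ell-2\ell^2/C-q\le\theta q-\tfrac q2\min(1,q/C).
$$

Consequently, whenever $q\ge4C\theta$,

$$
\tfrac12\dot{\tilde q}\le-\tfrac q4\min(1,q/C)+\langle f',W'\bar h\rangle. \tag{6}
$$

The last term decays exponentially, and $\tilde q$ is comparable to $q$. This proves the second claim. ∎

If $d=0$ and the groups $\{w,h\}$, $\{W',Z'\}$, $\{\bar h\}$ lie in mutually orthogonal subspaces, these conditions persist. The pair then evolves by

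$$
\dot w=\nu_W((1+\rho)h-w),\qquad \dot h=\nu_H((1+\rho)w-h). \tag{7}
$$

**Lemma 3 (An isolated pair).** *Suppose $h(0)\ne0$ and $0\le\langle w(0),h(0)\rangle<1+g$. Under (7), both vectors converge to $\sqrt g\,u$, where $u$ is a unit vector and a strictly positive combination of $w(0)$ and $h(0)$.*

*Proof.* The derivative of $\langle w,h\rangle$ is negative when $1+\rho=0$, so $1+\rho$ stays positive. Hence $w(1),h(1)$ are strictly positive combinations of the initial vectors, and later values stay in the closed cone that they generate. The equilibria are the origin and the points $w=h=\sqrt g\,u$. The quantity $\langle\pi w+(1-\pi)h,h(0)\rangle$ is positive. Its derivative $\bar\nu\rho\langle w+h,h(0)\rangle$ is positive near the origin, so the origin is not the limit. ∎

### A.2 Smoothness of the endpoint

Let $\mathcal O$ be the set of states with $w=h=\sqrt g\,u$ for a unit vector $u$ and all other variables zero. At $\theta=0$, these states are degenerate global minimizers, so we prove smoothness directly.

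**Lemma 4 (Endpoint map).** *There is $r>0$ such that, if the initial state is within $r$ of $\mathcal O$ and $C\theta\le r^2$, then $w$ and $h$ converge exponentially to $\sqrt g\,\Theta$ for a unit vector $\Theta$. The derivatives of $\Theta$ in the initial state and $\theta$ are bounded up to order four. All constants depend only on $g$ and the rates.*

*Proof.* Include $\theta$ in the state $X$, with $\dot\theta=0$, and put $\xi=(v,\rho,x,y,\bar h,d)$. From (4),

$$
\begin{aligned}
\dot x&=\nu_W\big(R(y+Z'^\top v)-(1+\|h\|^2)x+\langle\bar h,h\rangle f'\big)+W'\dot h,\\
\dot y&=\nu_H\big(R^\top(x-W'v)-(1+\|w\|^2)y\big)+Z'^\top\dot w .
\end{aligned}
$$

Since $f$ is linear in $(\bar h,d)$, we can write $\dot\xi=\mathsf A(X)\xi$ and $(\dot w,\dot h)=\mathsf B(X)\xi$ with polynomial $\mathsf A,\mathsf B$. For $X\in\mathcal O$ and $\theta=0$, the first system consists of the $(\bar h,d)$ block and

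$$
\begin{aligned}
\dot v&=-(\nu_W+\nu_H)v+(\nu_H-\nu_W)\sqrt g\,\rho u,&\dot x&=\nu_W(I'y-(1+g)x),\\
\dot\rho&=(\nu_H-\nu_W)\sqrt g\,\langle u,v\rangle-(\nu_W+\nu_H)g\rho,&\dot y&=\nu_H(I'^\top x-(1+g)y).
\end{aligned}
$$

The $(v,\rho)$ block is symmetric and negative definite. The $(x,y)$ block strictly decreases $\|x\|^2/\nu_W+\|y\|^2/\nu_H$, and (5) handles the remaining block. Thus, in a fixed weighted norm,

$$
\langle\mathsf A(X)\xi,\xi\rangle\le-a\|\xi\|^2
$$

on a neighborhood of $\mathcal O$, for some $a>0$.

On $\mathcal O$, the Hessian of the loss is positive semidefinite and the $\theta$-derivative of (4) vanishes. After shrinking the neighborhood, the symmetric part of the Jacobian of (4) is therefore at most $a/5$, in the norm weighted by the inverse rates.

While the trajectory stays in this neighborhood, $\|\xi(s)\|\le Kre^{-as}$. Hence $(w,h)$ moves by at most $Kr$, and (6) gives $q\le Kr^2$. For small $r$, the trajectory never leaves. Since $v,\rho\to0$, the claimed convergence follows.

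Let $X^{(k)}$ and $\xi^{(k)}$ denote $k$th derivatives in the initial state. In the variational equation for $X^{(k)}$, the forcing consists of products of lower derivatives with total order $k$. Induction gives $\|X^{(k)}\|\le Ke^{kas/5}$. Differentiating $\dot\xi=\mathsf A(X)\xi$ and inducting again gives $\|\xi^{(k)}\|\le Ke^{(k/5-1)as}$. The $k$th derivative of $\mathsf B(X)\xi$ satisfies the same bound, which is integrable for $k\le4$. ∎

By composing with a finite-time flow, $\Theta$ extends smoothly near any state whose $\theta=0$ trajectory approaches $\mathcal O$. By Lemma 3, this includes the state with $h=\sqrt g\,u$ and all other variables zero. Its trajectory is the same in every dimension, so the bounds near it remain independent of $C,N,P$.

### A.3 Proof of Lemma 1

*1. The form of the response.* By Lemma 4, we may set $\zeta=\theta=0$ at a cost of $O(\zeta+\theta)$. If all rows of $W$ are parallel to $u$, the trajectory stays on that line, and $\Theta=u$ by continuity. The derivative of $\Theta$ in $W$ at $W=0$ commutes with orthogonal maps fixing $u$. It therefore has the form $W\mapsto\sum_jr_j(d)\mathsf P_uw_j$.

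For $j\ne m$, changing the signs of weak coordinates shows that $r_j$ is odd in $d_j$ and even in $d_l$ for $l\ne j,m$. Changing the sign of $(\bar h,d)$ gives $r_j(-d)=r_j(d)$. Hence the quadratic Taylor polynomial of $r_j$ is $c\,d_md_j$. Taylor's theorem now yields (2).

*2. Equations for $c$.* Unused rows and columns stay zero, so it suffices to take $C=P=2$ and $N=3$. Let $u'$ be a unit vector orthogonal to $u$. Start from $d=(\alpha,\beta)$, $W'^\top=\omega u'$, $h=\sqrt g\,u$, with the other variables zero. Modulo $\alpha^2,\beta^2,\omega^2$, the two sign symmetries and the reflection $u'\mapsto-u'$ give

$$
\begin{gathered}
w=w_0u+\alpha\beta\omega\,w_1u',\qquad h=h_0u+\alpha\beta\omega\,h_1u',\qquad \bar h=\alpha n_1u+\beta\omega\,n_2u',\\
W'^\top=\omega Au'+\alpha\beta k_1u,\qquad Z'=\omega Bu'+\alpha\beta k_2u,\qquad f=(\alpha f_1,\beta f_2),
\end{gathered}
$$

with scalar coefficients depending on $s$. The pair $(w_0,h_0)$ solves (7) from $(0,\sqrt g)$, with $\rho=g-w_0h_0$. Substitution in (4) gives

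$$
A=\pi+(1-\pi)e^{-(\nu_W+\nu_H)s},\qquad B=\pi\big(1-e^{-(\nu_W+\nu_H)s}\big),\qquad f_2=e^{-\nu_bs},
$$

and $f_1=\hat d-w_0n_1$, where $\hat d(0)=1$ and $\dot{\hat d}=-\nu_bf_1$. The remaining coefficients start at zero and satisfy

$$
\begin{aligned}
\dot n_1&=\nu_H(w_0f_1-n_1),&\dot n_2&=\nu_H(Af_2-n_2),\\
\dot k_1&=\nu_W(k_2-k_1-h_0^2k_1+f_2n_1),&\dot k_2&=\nu_H(k_1-k_2-w_0^2k_2),\\
\dot w_1&=\nu_W((1+\rho)h_1-w_1+F_w),&\dot h_1&=\nu_H((1+\rho)w_1-h_1+F_h),
\end{aligned}
$$

where $F_w=f_1n_2-Bw_0k_2$ and $F_h=-Ah_0k_1$. By Lemma 4 and its proof, both $w_1$ and $h_1$ tend to $\sqrt g\,c$.

Put $S_i=\pi w_i+(1-\pi)h_i$ and $\Omega=w_1h_0-h_1w_0$. Integrating the derivative of $S_1/S_0$ gives

$$
\frac c{\bar\nu}=\int_0^\infty\frac{F_w+F_h}{S_0}\,ds+(1-2\pi)\int_0^\infty\frac{\rho\,\Omega}{S_0^2}\,ds. \tag{8}
$$

Moreover,

$$
\dot\Omega=-(\nu_W+\nu_H)\Omega+\nu_WF_wh_0-\nu_HF_hw_0. \tag{9}
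$$

*3. Positivity for small $g$.* Let $g\le1$. The box $[0,\sqrt g]^2$ is invariant for $(w_0,h_0)$. Indeed, at $w_0=\sqrt g$ we have $\dot w_0=-\nu_W(\sqrt g-h_0)(1-\sqrt g\,h_0)\le0$, and similarly for $h_0$. Thus $0\le\rho\le g$. Comparison with the linear system obtained by setting $\rho=0$ gives

$$
w_0\ge\sqrt g(1-A),\qquad h_0\ge\sqrt g(1-B),\qquad S_0\ge\sqrt g(1-\pi). \tag{10}
$$

At each fixed time, these bounds are attained to leading order as $g\to0$.

The system for $(n_1,\hat d)$ has nonnegative off-diagonal coefficients, so $n_1\ge0$. The same argument then gives $k_1,k_2\ge0$. By (5), $f_1=O(1)$, and hence $n_1=O(\sqrt g)$, uniformly in time. Also $f_1\to f_2$ pointwise as $g\to0$. Adding the equations for $k_1/\nu_W$ and $k_2/\nu_H$ yields

$$
\frac{k_1(s)}{\nu_W}+\frac{k_2(s)}{\nu_H}+\int_0^s(h_0^2k_1+w_0^2k_2)=\int_0^sf_2n_1=O(\sqrt g). \tag{11}
$$

Define $\Lambda[\psi]=\frac{\nu_H}{\nu_H+\nu_b}\int_0^\infty e^{-2\nu_bs}\psi(s)\,ds$. Solving for $n_1,n_2$ and using dominated convergence gives

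$$
\sqrt g\int_0^\infty\frac{f_1n_2}{S_0}\to\frac{\Lambda[A]}{1-\pi},\qquad \frac1{\sqrt g}\int_0^\infty f_2n_1\to\Lambda[1-A].
$$

Now consider $\int(Bw_0k_2+Ah_0k_1)$. Its part on a fixed interval $[0,T]$ is $O(gT)$. By (10) and (11), the rest is at most

$$
\sup_{s\ge T}\max\Big(\frac B{1-A},\frac A{1-B}\Big)\,\frac1{\sqrt g}\int_0^\infty f_2n_1 .
$$

Letting $g\to0$ and then $T\to\infty$ bounds its limit superior by $\pi\Lambda[1-A]/(1-\pi)$.

In particular, $\int(|F_w|+|F_h|)=O(1)$. Equation (9) gives $\int|\Omega|=O(\sqrt g)$, so the last term of (8) is $O(\sqrt g)$. Using (10) once more,

$$
\liminf_{g\to0}\frac{\sqrt g\,c(g)}{\bar\nu}\ge\frac{\Lambda[A]}{1-\pi}-\frac{\pi\Lambda[1-A]}{(1-\pi)^2}=\frac{\Lambda[A-\pi]}{(1-\pi)^2}>0 .
$$

*4. Analyticity.* For each $g>0$, the vector $(w_0,h_0,\hat d,n_1,n_2,k_1,k_2)$ converges to the linearly stable point $(\sqrt g,\sqrt g,0,\dots,0)$. The convergence persists, at a uniform exponential rate, for nearby complex $g$. The pair $(w_1,h_1)$ then solves a linear system with exponentially decaying forcing. Its matrix converges exponentially to one with eigenvalues $0$ and $-\nu_W-\nu_H$. Hence $w_1(s)$ converges locally uniformly in complex $g$, and $c$ is analytic. ∎

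## B From client means to arbitrary dynamics

An absolutely continuous curve is a *$\delta$-solution* of $\dot u_i=F_i(u)$ if

$$
\int_s^{s+1}\|\dot u_i-F_i(u)\|\le\delta\qquad\text{for all }i\text{ and all }s\ge0 .
$$

For a Lipschitz field, Grönwall's inequality shows that finely spaced samples of a $\delta$-solution $\varepsilon$-follow the field when $\delta$ is small. Below, the $u_i$ are unit vectors and $Q_{ij}=\langle u_i,u_j\rangle$.

### B.1 Realizing any coupling matrix

Fix $J\in\mathbb R^{C\times C}$, $N>C$, and $g$ with $c=c(g)\ne0$. Let $1/\sigma$ be a large integer, and set $M=\sigma^{-3}$ and $\theta=\sigma^{14}$. Clients $m\le C$ are signal clients with

$$
\mu_m=\sigma\Big(e_m+\operatorname{sgn}(c)\sum_{j\ne m}J_{mj}e_j\Big).
$$

The others are background clients with mean zero. This instance is fully active. Its barycenter is $g_\star I$, where $\sqrt{g_\star}=\sigma^3\sqrt g+(1-\sigma^3)\sigma^7$. Put $\Delta=|c|\sqrt g\,\sigma^5$.

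**Lemma 5 (Reduction of the rounds).** *For small $\sigma$, there is $\tau_0$ such that the following holds with high probability for every $\tau\ge\tau_0$. There is an $O(\sigma)$-solution of (3) with $Q(0)=I+O(\sigma)$ and*

$$
G_t/g_\star=Q((t-1)\Delta)+O(\sigma)\qquad\text{for all }t\ge1 .
$$

*Proof.* Say that round $t$ is *settled* if the preceding round ended as follows. Each signal client $m$ was within $\sigma^6$ of a point of its set $\mathcal O$, with some direction $u_m^t$, and each background client was within $\sigma^6$ of zero. If $U_t$ has rows $u_m^t$, averaging gives

$$
W_t=\sigma^3\sqrt g\,U_t+O(\sigma^6),\qquad b_t=O(\sigma^4). \tag{12}
$$

Every error term in (2) is then $O(\sigma^6)$. The next endpoint directions therefore satisfy

$$
u_m^{t+1}=u_m^t+\Delta\Big(\mathsf P_{u_m^t}\sum_jJ_{mj}u_j^t+O(\sigma)\Big). \tag{13}
$$

Since $\sqrt{C\theta}=O(\sigma^7)$, Lemmas 2 and 4 place every client within $\sigma^6/2$ of the required state at all times beyond a uniform $\tau_0$. Thus round $t+1$ is settled.

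It remains to treat round $0$. From an orthogonal initialization with $d=0$ and $\theta=0$, Lemmas 2 and 3 show that each signal client approaches its set $\mathcal O$. Its direction lies in the span of its own initial $w$ and $h$, so these directions are orthonormal. With high probability, the actual initial state is within $O(\sigma)$ of such a state. By Lemmas 2 and 4, after increasing $\tau_0$, round $1$ is settled and $U_1U_1^\top=I+O(\sigma)$.

Join successive directions by great-circle arcs of duration $\Delta$. Equation (13) makes this curve an $O(\sigma)$-solution, and (12) gives the formula for $G_t$. ∎

We record two consequences of the proof. First, it tolerates an additional error of $\sigma^6/2$ in each local result. For finite $\tau$, this covers sufficiently small gradient steps and target perturbations. Second, suppose that we start from (12) with exactly the settled features. For fixed $g$ and rescaled rates, all implied constants are then polynomial in $C$ and $\|J\|$, because those in Lemmas 1, 2 and 4 are dimension-free. For $\tau=\infty$, the required size of $1/\sigma$ is also polynomial.

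### B.2 Polynomial interactions from linear couplings

**Lemma 6 (Auxiliary vectors).** *Let $\Gamma_{ij}$ be polynomials on $\mathcal E_n$, and let $\varepsilon>0$. There are $C\ge n$, $J$ and $\delta>0$ with the following property for every $P$. In any $\delta$-solution of (3) with $\|Q(0)-I\|\le\delta$, the first $n$ vectors form an $\varepsilon$-solution of*

$$
\dot u_i=\mathsf P_{u_i}\sum_{j\le n}\Gamma_{ij}(Q)\,u_j. \tag{14}
$$

*If the degrees are bounded and the coefficients come from a fixed finite set of rationals, a rational $J$ is computable in time polynomial in $n$ and $1/\varepsilon$. In that case, $C$, $\|J\|$ and $1/\delta$ are polynomially bounded.*

*Proof.* *1. A circuit of normalizations.* Let $\mathsf N(a)=a/\|a\|$. Fix $i$ and write $a^\perp=\mathsf P_{u_i}a$. Then $D\mathsf N(u_i)[a]=a^\perp$, and

$$
\mathsf M(a,b):=-D^2\mathsf N(u_i)[a,b]=\langle a,u_i\rangle b^\perp+\langle b,u_i\rangle a^\perp+\langle a^\perp,b^\perp\rangle u_i .
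$$

For $a\perp u_i$, it follows that

$$
Q_{ij}\,a=\mathsf M(u_j-u_j^\perp,a),\qquad (Q_{jk}-Q_{ij}Q_{ik})\,a=\mathsf M\big(\mathsf M(u_j^\perp,u_k^\perp),a\big).
$$

We can thus multiply a tangent vector by any entry of $Q$. Starting from $u_j^\perp$, we obtain each monomial term of (14) in a number of operations that depends only on its degree.

Replace $a^\perp$ and $\mathsf M(a,b)$ by the quotients

$$
\frac{\mathsf N(u_i+\kappa a)-u_i}\kappa,\qquad
-\frac{\mathsf N(u_i+\kappa a+\kappa b)-\mathsf N(u_i+\kappa a)-\mathsf N(u_i+\kappa b)+u_i}{\kappa^2}.
$$

Each has error $O(\kappa)$ on bounded arguments, and the exact operations are Lipschitz there. Each monomial is therefore computed with error $O(\kappa)$.

Thus (14) is uniformly approximated by $\mathsf P_{u_i}$ applied to a linear combination of the $u_j$ and of *gates* $\mathsf N(v_k(u))$. Each $v_k$ is a linear combination of the $u_j$ and earlier gates, and is within $O(\kappa)$ of one of the $u_i$. The number of layers depends only on the degree.

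*2. Replacing gates by state vectors.* Replace each gate in the last layer by a new unit vector $z_k$ with

$$
\dot z_k=\gamma\,\mathsf P_{z_k}v_k(u).
$$

The enlarged system has the same form and one fewer layer. Consider one of its $\delta$-solutions with nearly orthonormal initial vectors, and let $e=\|z_k-\mathsf N(v_k(u))\|$. For small $\kappa$ and $\delta$, we have $e(0)\le3/2$ and $\|v_k\|\ge1/2$.

The new drift contributes $-\gamma\|v_k\|e^2(1-e^2/4)$ to the derivative of $e^2/2$. Therefore, while $e\le\sqrt3$,

$$
\dot e\le-\gamma e/8+L+\psi(s),\qquad \psi\ge0,\qquad \int_s^{s+1}\psi\le L\delta .
$$

Here $L\ge1$ is independent of $\gamma$. It is polynomial in the size, coefficients and Lipschitz constants of the old system. If $\gamma\ge100L$ and $\delta\le1/(100L)$, this inequality keeps $e\le1.6$ for all time. Integrating it gives

$$
\int_s^{s+1}e\le16(1+L)/\gamma .
$$

The old variables thus solve the old system with error $\delta$ plus a polynomial multiple of $1/\gamma$.

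Repeat this step, choosing each new $\gamma$ and $\delta$ to achieve the accuracy required by the previous step. When no gates remain, the system has the form (3). Each step changes the bounds polynomially, and the number of steps is bounded when the degree is bounded. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

Put $\Gamma(Q)=\frac12V(Q)Q^{-1}$, extended by zero at singular matrices. This function is continuous on $\mathcal E_n$. Since $V$ has zero diagonal, so does $\Gamma Q$, and the projections in (14) have no effect. Hence (14) gives

$$
\dot Q=\Gamma Q+Q\Gamma^\top=V(Q).
$$

Approximate $\Gamma$ uniformly by polynomials, and apply Lemma 6 to obtain $J$. Then choose $N=C+1$, a value $g$ with $c(g)\ne0$, and finally a small $\sigma$ in Lemma 5. The leading block of $Q$ solves $\dot Q=V(Q)$ with arbitrarily small error, so $(X_t)$ $\varepsilon$-follows $V$.

The zeros of $c$ are isolated, so $g$ may lie in any open interval. Small $g$ and $\sigma$ make the client moments as close as required. The robustness statement was established after Lemma 5. This proves Theorem 1.

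For Corollary 1, join a fine net of $\mathcal A$ by a closed polygon near $\mathcal A$, and move it slightly toward $I$. Since $\dim\mathcal E_n\ge3$, a small perturbation gives a smooth simple closed curve $\mathcal C$ in the interior, within $\varepsilon/2$ of $\mathcal A$.

Choose a compactly supported field for which $\mathcal C$ is an exponentially attracting periodic orbit. We may assume that $I$ is in its basin. Otherwise, move a point of the basin to $I$ by a compactly supported diffeomorphism of the connected complement of $\mathcal C$.

Apply Theorem 1 with a much smaller tolerance. The first window brings $X_t$ near $\mathcal C$. By attraction, each later window keeps it there and carries it around the whole curve. This proves (i).

For (ii), take such a run with finite $\tau$. It is bounded, and the round map is continuous. A function as in (ii) would be constant on the forward-invariant limit set of the run. The Gram matrix would then be constant along every orbit in that set. But these orbits are limits of late windows of the run, so they also travel around $\mathcal C$. This is a contradiction. ∎

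### B.4 Proof of Theorem 2

*1. A robust simulation.* Fix a deterministic linear-space Turing machine that decides a PSPACE-complete language. Such a machine exists by padding. Encode its configurations by bits, so that each bit $F_i$ of the successor depends on boundedly many current bits. Arrange that bit $1$ is initially zero and equals one exactly in accepting configurations, which are fixed points.

Extend each $F_i$ to a Lipschitz function into $[0,1]$ that is constant within sup-distance $1/4$ of each Boolean point. These functions come from a fixed finite list. Consider

$$
\begin{aligned}
\dot a&=(1-\|a\|^2)a+(-a_2,a_1),\\
\dot y_i&=16\,(a_1-\tfrac14)_+\,(F_i(x)-y_i),\\
\dot x_i&=16\,(-a_1-\tfrac14)_+\,(F_i(y)-x_i),
\end{aligned}\tag{15}
$$

with $a(0)=(0,-1)$ and with $x(0)=y(0)$ equal to the initial configuration.

Take an $\varepsilon_0$-solution, for a small absolute constant $\varepsilon_0\le1/64$. The clock $a$ stays close to its attracting unit circle. Time therefore splits into consecutive intervals of length at most $4$, on which alternately $a_1>-1/4$ and $a_1<1/4$. In each interval, $|a_1|\ge1/2$ for at least one unit of time.

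In an interval of the first kind, each $x_i$ changes by at most $4\varepsilon_0$. If $x$ starts within $1/8$ of a configuration, then $F(x)$ equals its successor throughout. Each $y_i$ stays within $4\varepsilon_0$ of the segment between its starting value and its target. It ends within $2e^{-4}+4\varepsilon_0<1/8$ of that target. The next interval exchanges the roles of $x$ and $y$.

By induction, the registers simulate the machine and remain in $[-1/4,5/4]$. If it rejects, then $|x_1|\le1/4$ at all times. If it accepts, then eventually $x_1\ge3/4$.

*2. Encoding by inner products.* Write (15) as $\dot z=V(z)$, with $z_1=x_1$. Represent $z_i$ by $z_i(0)+6Q_{2i-1,2i}$, and set

$$
\dot u_{2i}=0,\qquad \dot u_{2i-1}=\frac{V_i(z)}{6\max(1-Q_{2i-1,2i}^2,\frac12)}\,\mathsf P_{u_{2i-1}}u_{2i}.
$$

This reproduces (15) as long as $|z_i-z_i(0)|\le4$ for all $i$. Step 1 shows that approximate solutions stay strictly inside that range. The coefficients come from a fixed finite list of continuous functions of boundedly many entries of $Q$. Approximate them once and for all by rational polynomials. Lemma 6 then gives $J$ and $\delta$ with polynomial bounds.

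*3. The instance.* All rescaled rates equal one. Fix a small rational $\sqrt g$ with $c(g)>0$, and use the instance of Appendix B.1 with polynomially large $1/\sigma$.

Let $N\in(C,2C]$ be a power of two. Let $\Xi\in\{\pm1\}^{C\times N}$ consist of nonconstant rows of the Walsh–Hadamard matrix. The targets $Y_m=\mu_m\mathbf 1^\top+\Sigma_m^{1/2}\Xi$ are rational and have the required moments. Take

$$
P=C,\qquad W_0=\sigma^3\sqrt g\,I,\qquad b_0=0,\qquad H_m=\sqrt g\,e_me_m^\top\Xi\quad(m\le C),
$$

with zero features for the background clients. This state satisfies (12) with orthonormal directions, so the induction in Lemma 5 applies from round $0$.

Thus $\chi_t$ is within $1/200$ of $Q_{12}=x_1/6$ for small $\sigma$. Rejection gives $|\chi_t|\le1/20$ for all $t$, and acceptance gives $\chi_t\ge1/10$ for all large $t$. The whole instance is computable in polynomial time. ∎

## C Finitely many local steps

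This appendix proves Theorem 3. Write $X=A_m-I$, and let $\mathbb E$ denote the weighted average over clients.

### C.1 The fourth-order drift

Start with the uniform distribution on the ball $\|X\|\le\varepsilon$ of symmetric matrices. The monomials of degree at most four are linearly independent on this ball. We can therefore perturb the density by a small polynomial that leaves the moments of orders $0,1,2,4$ unchanged and sets the third moments to any sufficiently small prescribed values. Carathéodory's theorem gives a finitely supported distribution with the same moments up to order four. Its atoms are our clients. We always choose third moments with $\mathbb EX^3=0$.

With $Y=\eta X$, a local step is $w\mapsto(I+Y+\eta(1-\|w\|^2)I)w$. After $E$ steps, the result is

$$
(I+Y)^Ew+\eta\sum_{k=0}^{E-1}\big(1-w^\top(I+Y)^{2k}w\big)(I+Y)^{E-1}w+\eta^2\mathcal R(\eta,w,Y),
$$

where $\mathcal R$ is a polynomial. Group the terms by their degree in $Y$.

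The terms of degrees $0,1,2,4$ average to an orthogonally equivariant function of $w$, hence to a multiple of $w$. Terms of degree at least five are $O(\eta^5)$, as is the cubic part of $\eta^2\mathcal R$. Terms containing $Y^3$ average to zero. Uniformly on bounded sets, one round is therefore

$$
w^+=\lambda(w)\,w+\eta^4F(w)+O(\eta^5),\qquad \lambda(w)=1+\eta E(1-\|w\|^2)+O(\eta^2),
$$

where $\lambda$ is scalar and

$$
F(w)=-\mathbb E\big[a\,(w^\top X^2w)Xw+b\,(w^\top Xw)X^2w\big], \tag{16}
$$

$$
a=(E-1)\sum_{k<E}\binom{2k}2=\frac{E(E-1)^2(4E-5)}6,\qquad b=\binom{E-1}2\sum_{k<E}2k=\frac{E(E-1)^2(E-2)}2 .
$$

For every $E\ge2$, we have $b\ge0$ and $a-b=E(E-1)^2(E+1)/6>0$.

Near the unit sphere, $\big|\|w^+\|-1\big|\le(1-\eta)\big|\|w\|-1\big|+K\eta^2$. Any fixed thin shell around the sphere is thus invariant for small $\eta$. Given $\delta>0$, choose the shell thin and $\eta$ small. Interpolating the directions $w_t/\|w_t\|$ with time step $\eta^4$ then gives a curve on the sphere with

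$$
\|\dot w-\mathsf P_wF(w)\|\le\delta\qquad\text{for almost all }s\ge0. \tag{17}
$$

### C.2 The available cubic fields

Let $\mathcal F$ be the set of maps (16) obtained from all third-moment tensors with $\mathbb EX^3=0$. It is a linear space, invariant under orthogonal changes of coordinates. A small positive multiple of any element can be realized by clients, and this multiple only changes the time step.

Suppose the only nonzero third moments are $\mathbb E[X_{11}^2X_{22}]=-a$ and $\mathbb E[X_{11}X_{22}^2]=b$. Then $\mathbb EX^3=0$ and

$$
F(w)=(a^2-b^2)\,w_1^2w_2e_2 .
$$

Hence $\mathcal F$ contains $\langle p,w\rangle^2\langle q,w\rangle q$ whenever $p\perp q$. In particular, it contains $w_i^2w_le_l$ for $i\ne l$.

For distinct $i,j,k,l$, polarization gives $w_iw_j(w_ke_l+w_le_k)\in\mathcal F$. Add the versions of this field for the pairs $\{k,l\}$ and $\{j,l\}$, and subtract the version for $\{j,k\}$. This shows that $w_iw_jw_ke_l\in\mathcal F$.

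Harmonic cubics form an irreducible representation of the orthogonal group. Thus $\psi(w)e_l\in\mathcal F$ for every harmonic cubic $\psi$ that does not involve $w_l$. Reserve one further coordinate $w_*$. Any homogeneous cubic $\psi$ involving neither $w_l$ nor $w_*$ becomes harmonic after adding the *correction* $-\frac12w_*^2\sum_i\partial_i^2\psi$.

### C.3 Following the prescribed field

Approximate $V$ on $\mathbb S^{n-1}$ by an odd polynomial $\sum_\alpha c_\alpha x^\alpha$, where $\alpha$ ranges over all multi-indices of odd degree up to a fixed bound. For large $\gamma$, use coordinates

$$
w=(x,\ z/\gamma,\ z_*/\gamma),\qquad z=(z_\alpha)_\alpha .
$$

For degree one, write $z_i$ and put $t_i=\|x\|^2x_i$. For higher degree, choose a factorization $x^\alpha=x_ix_jx^{\alpha'}$ and put $t_\alpha=x_ix_jz_{\alpha'}$. Define the three groups of components of $F$ by

$$
F_x=\Big(\sum_{i\le n}z_i^2\Big)\sum_\alpha c_\alpha z_\alpha,\qquad F_\alpha=t_\alpha-\|x\|^2z_\alpha,\qquad F_*=-\|x\|^2z_*,
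$$

and add the corrections to $F_x$ and to each $t_\alpha$. By Appendix C.2, $F\in\mathcal F$.

Consider the part of the sphere where all $|z_\alpha|,|z_*|\le2$. There, the two kinds of corrections are $O(z_*^2)$ and $O(\gamma^{-2})$, and $\|x\|^2=1-O(\gamma^{-2})$. With $\delta=1/\gamma$, equation (17) becomes

$$
\dot x=F_x-\langle F_x,x\rangle x+O(1/\gamma),\qquad \dot z_\alpha=\gamma(t_\alpha-z_\alpha)+O(1),\qquad \dot z_*=-\gamma z_*+O(1),
$$

with constants independent of $\gamma$.

Choose $\mathcal U$ inside the shell, small enough that initially all $|z_\alpha|,|z_*|\le1$. Induction on the degree gives $|z_\alpha|,|z_*|\le1+O(1/\gamma)$, so the curve never leaves the region. For higher degrees, the error $e_\alpha=z_\alpha-x^\alpha$ satisfies

$$
\dot e_\alpha=-\gamma e_\alpha+\gamma x_ix_je_{\alpha'}+O(1),
$$

and the middle term is absent for degree one. A second induction gives

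$$
|e_\alpha|+|z_*|\le K(e^{-\gamma s/2}+1/\gamma).
$$

Thus $x/\|x\|$ is an $O(1/\gamma)$-solution of the tangential part of the polynomial field. The iterates lie within $O(1/\gamma)$ of $(x/\|x\|,0,0)$ if the shell is thin enough. Choosing first the polynomial, then $\gamma$, and then $\eta_0$ proves Theorem 3. ∎

## D Weak heterogeneity

This appendix proves Theorem 4 in the units of Appendix A.1. All vectors remain in a subspace of dimension $C+MN$, so we may work in that fixed dimension. After round $0$, we have $b_t=M^{-1}\sum_m\mu_m$.

### D.1 A damped selection rule

At a minimizer of a fully active client, the kernel of the Hessian is exactly the tangent space of the set of minimizers. Indeed, the loss is strongly convex in $(d,Z)$. Minimizing over these variables leaves

$$
\tfrac12\operatorname{tr}[\Sigma_m(G+I)^{-1}]+\tfrac12\operatorname{tr}G,
$$

which has a positive-definite Hessian in $G$. Finally, $W\mapsto WW^\top$ is a submersion at full row rank.

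We use a standard property of limit maps (Falconer, 1983). Suppose that a smooth flow has a manifold of equilibria whose normal eigenvalues have negative real parts. Then its basin is open, the limit map is smooth there, and its derivative at an equilibrium is the spectral projection onto the tangent space. Treating the data as constant state variables also gives smoothness in the data.

Here the projection is orthogonal in the norm weighted by the inverse rates. A tangent vector changes $W$ by some $T$ and $Z$ by $[0,T^\top,0]$. Let $U_m$ be the head last returned by client $m$, and let $\mathcal P_m$ project onto the tangent space of its optimal heads at $U_m$. The projection of the initial displacement $(W-U_m,0,d)$ then has $T=\pi\mathcal P_m(W-U_m)$. The nearest-point map $\Pi_m$ has derivative $\mathcal P_m$ at $U_m$. Hence

$$
U_m^+=(1-\pi)U_m+\pi\,\Pi_m(W)+O(\|W-U_m\|^2+\delta^2). \tag{18}
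$$

Write $U_m=G_m^{1/2}O_m$. After each round, rotate all vectors so that $O_1=[I,0]$. Choose this rotation smoothly in the new $O_1$, and equal to the identity when no rotation is needed.

At $\delta=0$, the aligned state $O_1=\dots=O_M$ is fixed. By (18), the derivative of the resulting map on $(O_2,\dots,O_M)$ is $(1-\pi)$ times the identity there. For small $\delta$, this map therefore contracts a fixed neighborhood, and its fixed point is within $O(\delta)$ of alignment. Rotations do not change $G_t$. Thus $G_t$ converges geometrically to a deterministic $G_\infty$ once the state enters this neighborhood.

### D.2 Reaching alignment

First let $\delta=0$, take $\Sigma$ diagonal, and use an orthogonal initialization. The flow splits into $C$ pairs of the form (7) in mutually orthogonal subspaces, while the remaining feature columns decay to zero.

Fix one coordinate, and let $u_1,\dots,u_M$ be the directions returned for it. By Lemma 3, their pairwise inner products are positive after round $0$. In each later round, client $m$ starts with $w=\sqrt g\,M^{-1}\sum_lu_l$ and $h=\sqrt g\,u_m$. Lemma 3 gives

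$$
u_m^+=\sum_la_{ml}u_l,\qquad a_{ml}>0,\qquad \sum_la_{ml}\ge1,
$$

where the last inequality holds because $\|u_m^+\|=1$. The smallest pairwise inner product therefore increases strictly unless it equals one. By continuity and compactness, it tends to one.

The state thus enters the contracting neighborhood after finitely many rounds. By continuity of the limit maps, the same holds for nearby data and initializations. The Gaussian initialization is among these with high probability.

### D.3 The cubic error

At the fixed point, $U_m^+=U_mR$ for a common rotation $R=I+O(\delta)$. Let $W=M^{-1}\sum_mU_m$ and $D_m=\Pi_m(W)-U_m$. Both $D_m$ and $U_m-W$ are $O(\delta)$, so (18) gives

$$
\pi D_m=W(R-I)+O(\delta^2).
$$

The main term does not depend on $m$. Therefore

$$
D_m=\bar D+O(\delta^2),\qquad \bar D:=M^{-1}\sum_mD_m=(\bar T(G_\infty)-I)W .
$$

Since $U_m$ and $U_m+D_m$ have the same Gram matrix, $D_mW^\top+WD_m^\top=O(\delta\|D_m\|)$. Averaging over $m$ yields

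$$
(\bar T(G_\infty)-I)G_\infty+G_\infty(\bar T(G_\infty)-I)=O\big(\delta\|\bar T(G_\infty)-I\|+\delta^3\big).
$$

The matrix $G_\infty$ is uniformly positive definite, so $\bar T(G_\infty)-I=O(\delta^3)$ for small $\delta$.

At $\delta=0$ and $G=\Sigma^{1/2}-I$, the derivative $L=D\bar T(G)[X]$ solves $LG+GL=-X$. It is therefore invertible. By the inverse function theorem, $\bar T$ has a uniformly Lipschitz local inverse for small $\delta$. This inverse sends $\bar T(G_\infty)$ to $G_\infty$, and it sends $I$ to $G_\star$ by uniqueness of the barycenter. Hence $\|G_\infty-G_\star\|\le K\delta^3$. ∎
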